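# A Curvilinear Search that Follows Smooth Gradient Flows in Fixed Dimension at Subpolynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f:\mathbb R^n\to\mathbb R$ be a $C^\infty$ function with bounded sublevel sets and gradient $g$, and fix $n$ and $\eta>0$. We show that the steepest descent path $x'=-g(x)$, $0\le t\le T$, lies within $1/T$ of a chain of $O(T^\eta)$ polynomial arcs whose degree depends only on $\eta$. No convexity, non-degeneracy or analyticity is assumed.

We then construct a randomized curvilinear search which, with high probability, solves this differential equation with total residual $T^{-9}$ and finds an approximate second order stationary point on the way. It uses $O(T^\eta)$ exact arithmetic operations and evaluations of Taylor polynomials of fixed degree. The implied constants are not explicit.

*Facilis descensus Averno.*
Virgil, *Aeneid* VI

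**Keywords:** Non-convex optimization; Gradient flow; Curvilinear search; Stiff equations.

## 1 Introduction and Context

A long-standing proposal for minimizing a non-convex function $f$, with gradient $g$ and Hessian $H$, is to follow the continuous steepest descent path

$$x'=-g(x).\tag{1}$$

It is developed by Brown [6], Behrman [3], Higham [13] and Beddiaf [2]. Bartholomew-Biggs, Beddiaf and Christianson [1] prove global convergence of a search along the curve

$$(H+\mu I)p=-g,\tag{2}$$

which is a linearly implicit Euler step for (1) with time step $h=1/\mu$. Their search lengthens the step for as long as the local model remains good. They also suggest adding a component of negative curvature in order to fall off ridges.

Behind these methods lies the hope that a few long curved steps can replace very many short ones, even where $f$ is not convex. A convergence theorem does not settle this, since the iterates need not stay near the path. The path may spend a long time in a narrow curved valley, drop into another, and then run along a ridge. How many steps does it take to follow it for time $T$?

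We show that any positive power of $T$ suffices, if $f$ is $C^\infty$ with bounded sublevel sets and $n$ is fixed.

* Over a time $1/\delta$, every solution of (1) in a given sublevel set lies within $\delta$ of a chain of $C\delta^{-4/K}$ polynomial arcs of degree $K$ (Theorem 3.7).
* For $K\ge400$ and large $T$, a randomized search using arcs of degree $K$ reaches time $T$ in at most $T^{336/K}$ steps, with total residual at most $T^{-9}$, with probability at least $1-1/T$. Each step costs one Taylor polynomial of degree $20K$ and $O(\log T)$ exact operations (Theorem 5.6).

The constants depend on $n$, $K$, the size of the sublevel set, and bounds for finitely many derivatives. They involve no condition number, spectral gap or Łojasiewicz exponent.

We know of no earlier bound, for general non-convex $f$, below a fixed power of $T$. Explicit integrators take at least of order $T$ steps. The theory of B-convergence [10] frees implicit methods from stiffness, but takes bounds on the derivatives of the solution as a hypothesis. Polylogarithmic bounds are known for linear parabolic problems [19].

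On the geometric side, Kurdyka [15] and D'Acunto and Kurdyka [7] bound the length of gradient trajectories of tame functions. A length bound yields about $1/\delta$ arcs. The gradient conjecture [16] and recent work on non-oscillation [22] concern the way an analytic trajectory approaches its limit.

Several ingredients of the proof have earlier sources. Local polynomial approximation followed by repeated rescaling is Yomdin's method [20, 21]. Lemma 3.2 is a form of the $w_f$ condition [18], and Lemma 3.3 is a form of Sard's theorem for asymptotic critical values [17]. Time-dependent tame evolutions are studied in [8], and normal coordinates about a tame set are also used in [22]. The comparison of two perturbed runs in Lemma 5.5 is adapted from Jin et al. [14].

Three remarks indicate the scope of the results.

(1) The guarantee is a *backward* error bound: the computed path satisfies (1) up to a tiny forcing term. Near a ridge such a term can decide which way the path falls. Corollary 5.7 gives conditions under which the forward error is also small.

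(2) The constants come from a compactness argument and are not explicit. No attempt is made to optimize the exponents, and no claim is made about practical performance.

(3) The search finds an $\varepsilon$-approximate second order stationary point in $O(\varepsilon^{-\eta})$ operations, for any chosen $\eta>0$. This does not compete with dimension-free bounds such as those of [4, 12]. In fixed dimension one could also locate such a point by approximating $f$ globally. What is new is that the steepest descent path itself can be followed at this cost.

Section 2 fixes notation and recalls some tools. Section 3 bounds the number of arcs. Section 4 describes a single step, and Section 5 deals with negative curvature and proves the main theorem. Section 6 lists some open questions.

### Useful Constants

| Symbol | Defined in |
|---|---|
| $C,\ K,\ \lambda$ | start of Section 2 |
| $\theta,\ m$ | before Lemma 3.4 |
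| $\tau,\ \ell,\ J_h,\ \tilde J$ | start of Section 4 |
| $\kappa,\ B$ | start of Section 5 |
| $\nu,\ v$ | Definition 5.2 |

## 2 Preliminaries

We assume throughout that **$f$ is $C^\infty$ and $g$ vanishes outside a bounded set**.

This covers any smooth $f$ with bounded sublevel sets and a given starting point $x_0$. Replace $f$ by $\chi\circ f$, where $\chi$ is smooth and non-decreasing, is the identity up to $f(x_0)+1$, and is constant beyond $f(x_0)+2$. By (P1) below, the paths of interest stay where $f$ is unchanged.

We write $\lambda(x)$ for the least eigenvalue of $H(x)$. An *arc* is a polynomial curve of degree at most $K$, where $K\ge1$ is fixed. Unless otherwise stated, $C$ denotes a constant depending only on $n$, $K$, the diameter of the support of $g$, and bounds for finitely many derivatives of $f$. The same holds for the thresholds implied by "$\delta$ small" and "$T$ large".

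**Definition 2.1** *A* path *is a piecewise $C^1$ curve $x(t)$ with finitely many jumps. Its* defect *is*

$$\int\|x'+g(x)\|\,dt+\sum\|\text{jumps}\|.$$

*If a starting point is prescribed, a jump away from it at time $0$ is counted.*

Differentiating $f(x)$ and $\|x-z\|$ gives two basic properties.

**(P1)** Along a path, $f$ rises by at most $C$ times the defect. Also, a path with defect at most $1$ has diameter at most $C$.

**(P2)** Let $x,z$ be paths, and suppose $H\succeq-\mu(t)I$ on the segment from $x(t)$ to $z(t)$, with $\mu(t)\ge0$. Then $\|x-z\|\exp(-\int_0^t\mu)$ increases by at most the sum of the defects.

All norms on polynomials of bounded degree are equivalent. We use this to pass between $L^2$, nodal and uniform norms, to extend a bound to an interval a bounded number of times longer, and to bound derivatives (Markov's inequality).

We use the following facts of semialgebraic geometry, valid over any real closed field [5].

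* Sets defined by first order formulas from semialgebraic sets are semialgebraic, and points can be selected from them semialgebraically.
* A semialgebraic function of $k$ variables satisfies a non-zero polynomial equation. It is $C^1$ off a closed semialgebraic set of dimension less than $k$.
* In a semialgebraic family of functions of one variable, each member is $C^1$ and monotone between boundedly many breakpoints. These depend semialgebraically on the parameters.

Over $\mathbb R$, semialgebraic sets also have cell decompositions with analytic cells.

**Lemma 2.2** (Yomdin [20]) *Let $\phi$ be a polynomial of degree at most $d$ on $\mathbb R^n$. Then*

$$\{\phi(y):\|y\|\le1,\ \|\nabla\phi(y)\|\le s\}$$

*is a union of at most $C$ intervals of total length at most $Cs$, where $C=C(n,d)$.*

*Proof:* The sets form a semialgebraic family, which bounds the number of intervals. For each value $c$ in the set, select a corresponding point $y(c)$, semialgebraically in $(\phi,s,c)$. The coordinates of $y(c)$ have boundedly many monotone pieces, so $\int\|y'\|\,dc\le C$. But $1=\nabla\phi\cdot y'\le s\|y'\|$.
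*qed.*

We shall take limits of polynomials whose coefficients diverge. It is convenient to do so in an ultrapower ${}^*\mathbb R$ by a non-principal ultrafilter on $\mathbb N$; see [11]. We write $a\approx b$ if $a-b$ is infinitesimal, and $\operatorname{st}$ for the standard part. Calculus applies to internal functions by transfer. Two further facts are needed.

**(U1)** Countably many infinitesimals have an infinitesimal upper bound. An internal statement that holds for all small real $h>0$ holds for some infinitesimal $h>0$ [11].

**(U2)** If $Y$ is semialgebraic over ${}^*\mathbb R$, the standard parts of its finite points form a real semialgebraic set of dimension at most $\dim Y$ [9].

The plan is as follows. If we subtract an arc from a solution of (1) and magnify the difference, we obtain a solution of a time-dependent gradient system. We show that limits of such solutions are smooth outside a countable set of times, however stiff the systems become. Hence any approximation can be greatly improved at the price of few subdivisions, and we can iterate.

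## 3 Bounding the Number of Arcs

In Lemmas 3.1–3.5, functions are semialgebraic over ${}^*\mathbb R$ unless called real. Here $C$ is a real number which may depend on all the data.

Let $U\subset\mathbb R^k$ be an open box. We say that an estimate holds *generically* if there is a closed real semialgebraic set $Z$, of dimension less than $k$, with the following property. For every closed box $Q\subset U\setminus Z$ with non-empty interior, the estimate holds on ${}^*Q$ with some real $C$.

**Lemma 3.1** *If $\varphi:{}^*U\to{}^*\mathbb R$ is semialgebraic, then generically $\varphi$ is $C^1$ and $\|\nabla\varphi\|\le C|\varphi|$.*

*Proof:* Write a non-zero polynomial equation for $\varphi$ as $\sum_j\alpha_jb_j(w)\varphi(w)^j=0$. Here only non-zero terms are listed, $\alpha_j>0$, and the largest coefficient of each polynomial $b_j$ has modulus $1$.

Put into $Z$ the zeros of the real polynomials $\operatorname{st}b_j$. Add the closure of the standard part of the set where $\varphi$ is not $C^1$, which is allowed by (U2). On ${}^*Q$ we then have $1/C\le|b_j|\le C$.

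If $\varphi(w)\ne0$, the two largest terms of the equation are comparable. So $|\varphi(w)|$ is within a factor $C$ of one of the finitely many numbers $(\alpha_i/\alpha_j)^{1/(j-i)}$. Since $|\varphi|({}^*Q)$ is an interval, it follows that

$$\max_{{}^*Q}|\varphi|\le C\min_{{}^*Q}|\varphi|.$$

Enlarge $Z$ so that the same holds for each $\partial_i\varphi$. The mean value theorem along an edge of $Q$ gives $\min|\partial_i\varphi|\le C\max|\varphi|$. Hence $\max|\partial_i\varphi|\le C\min|\varphi|$.
*qed.*

**Lemma 3.2** *Let $V$ be an open ball about the origin, and let $E(w,u)$ be semialgebraic and $C^1$ on ${}^*U\times V$. Then generically in $w$, and for all $u\in V$ at once,*

$$\|\partial_wE\|\le C\big(|E|+\|u\|\,\|\partial_uE\|\big).\tag{3}$$

*Proof:* Where $\partial_wE\ne0$, put $\varrho=(|E|+\|u\|\|\partial_uE\|)/\|\partial_wE\|$. Fix an infinitesimal $\iota>0$, and select $u(w)$ semialgebraically with

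$$\varrho(w,u(w))\le\inf_u\varrho(w,u)+\iota.$$

Take $u(w)=0$ if $\partial_wE(w,\cdot)$ vanishes identically, since there is then nothing to prove at $w$.

Apply Lemma 3.1 to $E(w,u(w))$ and to the coordinates of $u(w)$. By the chain rule, (3) holds generically at $u=u(w)$. Thus $\inf_u\varrho\ge1/C-\iota\ge1/(2C)$.
*qed.*

**Lemma 3.3** *Let $F$ be semialgebraic and $C^1$ on $V$, and let $\iota$ be infinitesimal. Then every interval contained in $\{F(u):\|u\|\|\nabla F(u)\|\le\iota\}$ has infinitesimal length.*

*Proof:* Otherwise we can select such points $u(s)$ with $F(u(s))=c+s$, for $s$ ranging over an interval of positive real length. Lemma 3.1 gives, generically, $1=\nabla F\cdot u'\le C\|u\|\|\nabla F\|\le C\iota$. This is absurd.
*qed.*

For the next two lemmas, $\Phi(y,t)$ is a polynomial of finite degree over ${}^*\mathbb R$, and $\nabla$ refers to $y$. We consider an internal Lipschitz curve $y(t)$, $0\le t\le1$, with

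$$\|y\|\le1,\qquad\|y'+\nabla\Phi(y,t)\|\le\theta\quad\text{a.e.},\tag{4}$$

where $\theta$ is infinitesimal. Put $m(t)=1+\|\nabla\Phi(y(t),t)\|$, so that $\|y'\|\le m$.

**Lemma 3.4** *All but countably many real times lie in an open real interval $J$ with the following two properties. The integral $\int_Jm^2$ is finite. For some semialgebraic $C^1$ function $c(t)$, the difference $\Phi(y(t),t)-c(t)$ is finite on ${}^*J$.*

*Proof:* Let

$$\sigma_t(c)=\min\{\|\nabla\Phi(y,t)\|:\|y\|\le1,\ \Phi(y,t)=c\}.$$

There are finitely many semialgebraic functions $c_i(t)$, including the ends of the domain of $\sigma_t$, between which $\sigma_t$ is monotone. Given any other $c$ in the domain, we have $\sigma_t\le\sigma_t(c)$ between $c$ and one of the neighbouring $c_i(t)$. Lemma 2.2 then gives $|c-c_i(t)|\le C\sigma_t(c)$. Writing $E_i(t)=\Phi(y(t),t)-c_i(t)$, we obtain

$$\min_i|E_i|\le Cm.\tag{5}$$

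All but countably many times are interior to an interval $Q$, with rational endpoints, on which the $c_i$ are $C^1$ and (3) holds for each $\Phi-c_i$, with $w=t$ and $u=y$. On ${}^*Q$, (3) and (4) give

$$E_i'\le-\tfrac14m^2+C(1+|E_i|).\tag{6}$$

For $M\ge1$, integrate the derivative of $\arctan(E_i/M)$ to get

$$\int_Q\frac{Mm^2}{M^2+E_i^2}\,dt\le C,$$

with $C$ independent of $M$. Wherever $m\ge M$, (5) makes one of these integrands at least $M/C$. So $\{m\ge M\}$ has measure at most $C/M$. Every real subinterval of $Q$ therefore contains a time at which $m$, and hence some $E_i$, is finite.

Let $A_i$ be the set of standard parts of times at which $E_i$ is finite. The closures of the $A_i$ cover $Q$. So each point of $Q$, other than the points $\inf A_i$ and $\sup A_i$, lies strictly between two points of a single $A_i$.

By (6), $(\operatorname{arsinh}E_i)'\le C$. Hence $E_i$ is bounded by a real constant between any two times at which it is finite. Integrating (6) then bounds $\int m^2$ between those times.
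*qed.*

On such an interval $J$ we have $\|y(t)-y(t')\|\le C|t-t'|^{1/2}$. So $y$ is infinitely close to a continuous real curve $\bar y$. The next lemma is the central step.

**Lemma 3.5** *The curve $\bar y$ is $C^\infty$ near all but countably many points of $J$.*

*Proof:* Otherwise the exceptional times contain a non-empty perfect set $S$. A *portion* is a non-empty intersection of $S$ with an open interval. Every portion is infinite.

Put $\gamma(t)=(\bar y(t),t)$. Choose a portion, and a closed real semialgebraic set $X$ containing its image under $\gamma$, so that $k=\dim X$ is least possible. By minimality, we can avoid any closed real semialgebraic set of lower dimension by passing to a smaller portion. We shall do this finitely many times.

*Coordinates.* We may assume that $X$ is an analytic manifold of dimension $k$ near the image of the portion. The function $t$ has finitely many critical values on this manifold, and we avoid these too. Locally, then,

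$$X=\{(\pi(w),t):w=(\xi,t)\in U\},$$

where $\pi$ is real, analytic and semialgebraic, and $\pi_\xi$ has rank $k-1$.

By Gram–Schmidt, choose a matrix $N(w)$ of the same kind whose columns form an orthonormal basis for the complement of the range of $\pi_\xi$. Use coordinates

$$y=\pi(w)+N(w)u$$

in a small neighbourhood, and shorten the time interval so that the curve stays inside it. Either $\xi$ or $u$ may be absent. At times of the portion we have $u\approx0$.

Define

$$F(w,u)=\Phi(\pi+Nu,t)-c(t)+\pi_t\cdot Nu.$$

This is finite along the curve. The quantities $\xi'$, $u'$ and $\partial_uF$ are $O(m)$. Multiplying the equation in (4) by $N^T$ and by $\pi_\xi^T$ gives

$$u'=-\partial_uF+O(m\|u\|+\theta),\tag{7}$$

$$\pi_\xi^T\pi_\xi\,\xi'=-\partial_\xi F-\pi_\xi^T\pi_t+O(m\|u\|+\theta).\tag{8}$$

*There are finitely many levels.* Let $t_0$ belong to the portion. Then $\|u(t)\|\le\|u(t_0)\|+C|t-t_0|^{1/2}$, with $u(t_0)\approx0$. If $m\|u\|>h$ throughout $[t_0,t_0+h]$ for some real $h>0$, then $\int m^2$ is infinite, because $\int_0^h ds/s$ diverges. So by (U1) there is a time $t\approx t_0$ with $m\|u\|\approx0$. Call it a *visit*.

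Choose a visit for each point of a countable dense subset of the portion. By (U1), one infinitesimal $\iota$ bounds $\|u\|\|\partial_uF\|$ at all these visits. Put

$$A(w)=\{F(w,u):\|u\|\|\partial_uF(w,u)\|\le\iota\}.$$

By Lemma 3.3, each element of $A(w)$ is infinitely close to one of its finitely many boundary points. The pairs $(w,a)$ with $a\in\partial A(w)$ form a semialgebraic set of dimension at most $k$. By (U2), the standard parts of $(w,F)$ at the visits therefore lie in a real semialgebraic set of dimension at most $k$.

Pass to a smaller portion and a smaller box, over which this set is a union of graphs of real analytic semialgebraic functions $s_1,\dots,s_p$. At each remaining visit, $F-s_l(w)\approx0$ for some $l$. Shrinking again, we may assume that (3) holds along the curve for every $F-s_l$.

*Between two visits to one level the curve is smooth.* Put $E=F-s_l$. From (3) and (7), along the curve,

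$$E'\le-\tfrac12\|\partial_uF\|^2+C\big(m|E|+m^2\|u\|^2+\theta^2\big).\tag{9}$$

Take two visits with $E\approx0$, separated by a time at most $\Delta$. Let $a$ and $b$ be the maxima of $\|u\|$ and $|E|$ between them. Write $o$ for infinitesimal terms, and recall that $\int m^2\le C$ and $\int m\le C\sqrt\Delta$.

Integrate (9) from the first visit to an intermediate time, from that time to the second visit, and over the whole interval. This gives

$$b+\int\|\partial_uF\|^2\le C\sqrt\Delta\,b+Ca^2+o.$$

For small real $\Delta$ the left side is therefore at most $Ca^2+o$. Now (7) and Cauchy–Schwarz give $a\le C\sqrt\Delta\,a+o$. So for small real $\Delta$ we have $a\approx0$, and then $b\approx0$.

By (3), $\int\|\partial_\xi F-\partial_\xi s_l\|\approx0$. Integrating (8) and taking standard parts shows that $\operatorname{st}\xi$ solves the analytic equation

$$\pi_\xi^T\pi_\xi\,\xi'=-\partial_\xi s_l-\pi_\xi^T\pi_t.$$

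Hence $\bar y=\pi(\operatorname{st}\xi,t)$ is smooth between the two visits.

Finally, a portion of diameter less than $\Delta$ has infinitely many visits, and three of them share the same $l$. So $\bar y$ is smooth near the standard part of the middle one. That time belongs to $S$, which is a contradiction.
*qed.*

We now return to the real numbers.

**Lemma 3.6** *For all $n,d,K$ there is $\theta>0$ with the following property. Let $\Phi$ be a real polynomial of degree at most $d$, and let $y$ be a Lipschitz curve satisfying (4). Then $[0,1]$ can be cut into at most $1/\theta$ intervals $I_j$, carrying arcs $P_j$ and numbers $a_j>0$, such that*

$$\|y-P_j\|\le a_j\ \text{ on }I_j,\qquad\sum_j(a_j|I_j|)^{1/K}\le\tfrac12.$$

*Proof:* Otherwise take counterexamples for $\theta=1,\frac12,\frac13,\dots$. They define a pair $\Phi,y$ over ${}^*\mathbb R$. By Lemmas 3.4 and 3.5, $y$ is infinitely close to a smooth real curve away from a closed countable set of times.

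Cover that set by finitely many disjoint, relatively open intervals with $\sum|I_j|^{1/K}\le\frac14$. On these take $P_j=0$ and $a_j=1$.

Cut the remainder into $O(1/\Delta)$ intervals of length at most $\Delta$. Taylor's theorem supplies real arcs with real $a_j=O(\Delta^{K+1})$. These contribute $O(\Delta^{2/K})$ to the sum, which is at most $\frac14$ for small $\Delta$.

These finitely many real data work for $y$, and hence for infinitely many of the counterexamples. This is a contradiction.
*qed.*

**Theorem 3.7** *Let $f$ be as in Section 2, and let $\delta$ be small. Let $x$ be a path of duration at most $1/\delta$ and defect at most $\delta^3$. Then its time interval can be cut into at most $C\delta^{-4/K}$ pieces, on each of which $x$ is within $\delta$ of an arc.*

*Proof:* We first remove the jumps. Let $\zeta$ be the measure $dx+g(x)\,dt$, and solve $dw=-w\,dt+\zeta$ from $w=0$. Then $\|w\|\le\delta^3$, and $x-w$ is Lipschitz with derivative $w-g(x)$. So we may assume

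$$\|x'+g(x)\|\le C\delta^3,$$

and aim for accuracy $\delta/2$. We may also assume that $x$ meets the support of $g$, since otherwise a constant arc will do. It then stays in a fixed cube $\Omega$.

Next we bound the length. Put $r=4nK$ and $\rho=\delta^{3/r}$. On a ball of radius $\rho$, the Taylor polynomial $q$ of degree $r$ satisfies $\|\nabla q-g\|\le C\delta^3$ and $|q-f|\le C\rho\delta^3$. Let

$$\sigma(c)=\min\{\|g(y)\|:y\in\Omega,\ f(y)=c\}.$$

Cover $\Omega$ by $C\rho^{-n}$ such balls, and apply Lemma 2.2 in each. For $s\ge\delta$, this shows that $\{\sigma\le s\}$ has measure at most $Cs\rho^{1-n}$. Summing over dyadic $s$, a primitive $\psi$ of $1/\max(\sigma,\delta)$ has oscillation at most $C\rho^{1-n}\log(1/\delta)$.

Treating the cases $\|g\|\ge\delta$ and $\|g\|<\delta$ separately gives

$$\frac{d}{dt}\psi(f(x))\le\delta-\tfrac12\|g(x)\|.$$

So $x$ has length at most $C\rho^{1-n}\log(1/\delta)$. It can therefore be cut into $C\rho^{-n}\log(1/\delta)\le C\delta^{-1/K}$ parts, each lying in a ball of radius $\rho$. On each part, $\|x'+\nabla q(x)\|\le C\delta^3$ for a single polynomial $q$.

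Fix one part. Consider triples $(I,P,a)$, where $P$ is an arc with $\|x-P\|\le a$ on $I$. Give such a triple the weight $(a|I|)^{1/K}$. We start with the whole part, a constant arc, and $a=1$.

A triple is finished if $a\le\delta/2$. It is also finished if $|I|\le\delta/C$ for a suitable $C$, since a constant arc then suffices. For any other triple, put $t=\min I+|I|s$ and

$$y=\frac{x-P}{a},\qquad\Phi(y,s)=\frac{|I|}{a^2}\Big(q(P(t)+ay)+aP'(t)\cdot y\Big).$$

The degree of $\Phi$ is at most $rK$. Condition (4) holds in the variable $s$, with residual at most $C\delta^3|I|/a\le C\delta\le\theta$.

Lemma 3.6 now replaces the triple by at most $1/\theta$ triples, with arcs $P+aP_j$ and radii $aa_j$. Their total weight is at most half its own. The new arcs still have degree at most $K$, so the same $\theta$ serves at every stage.

The weights of all triples ever created sum to at most $2\delta^{-1/K}$. Each unfinished triple has weight at least $\delta^{2/K}/C$. So at most $C\delta^{-3/K}$ triples are created for each part.
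*qed.*

## 4 Choosing $h$

Theorem 3.7 shows that good arcs exist, but not that a search will find them. The error made in one step starts a transient, and resolving that transient could make further errors. We break this circle by making each step an orthogonal projection.

From now on $K\ge400$ and $T$ is large. Put

$$\tau=T^{-13},\qquad\ell=T^{-1/K}.$$

Let $x$ be the current point, and let $q$ be the Taylor polynomial of $f$ at $x$ of degree $20K$. For arcs $P,Q$ on $[0,h]$, define

$$J_h(P)=\|P(0)-x\|^2+T^6\int_0^h\|P'+\nabla q(P)\|^2dt,$$

$$\tilde J(P)=\|P(0)-x\|^2+T^6\int_0^h\|P'+\nabla q(Q)+\nabla^2q(Q)(P-Q)\|^2dt+\frac{T^{-6}}h\int_0^h\|P-Q\|^2dt.$$

Thus $\tilde J$ is a damped Gauss–Newton model of $J_h$ at $Q$. The integrands are polynomials, and minimizing $\tilde J$ means solving one positive definite linear system of order $n(K+1)$.

**Algorithm 4.1** *Choosing $h$.*

```
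set h := T^(-11),  P(t) := x − t g(x)
while J_h(P) ≤ τ²                               (accuracy)
  and H(x) + I/(2h) is positive definite        (curvature)
  and ‖P(jh/K) − x‖ ≤ ℓ for j = 0,...,K         (range)
  and h < T
      set Q := P,  h := 2h
      set P := the arc that minimizes J~
endwhile
accept P on [0,h]
```

For large $T$ the initial arc passes all four tests; in particular $J_h\le CT^6h^3\le\tau^2$. So the loop runs at least once, and $O(\log T)$ times in all. The accepted value satisfies $h\le2T$. As in [1], $H(x)+\mu I$ is positive definite for $\mu=1/h$.

**Lemma 4.2** *Let $P$ be the accepted arc, and let $Q$ and $\tilde J$ be those of the last pass. Then $\|P-x\|\le C\ell$ and $\|Q-x\|\le C\ell$ on $[0,h]$, and*

$$J_h(P)^{1/2}\le\tilde J(P)^{1/2}+C\tau T^{-3}\le C\tau,\tag{10}$$

$$\|P(0)-x\|\le C\tau,\qquad\int_0^h\|P'+g(P)\|\,dt\le C\tau T^{-2}.\tag{11}$$

*The bounds (11) also hold for $Q$ on $[0,h/2]$.*

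*Proof:* The arc $Q$ passed the tests on $[0,h/2]$. Both $Q$ and $Q'+\nabla q(Q)$ are polynomials of bounded degree. So $\|Q-x\|\le C\ell$ on $[0,h]$, and

$$\tilde J(P)\le\tilde J(Q)=J_h(Q)\le C\tau^2.$$

The damping term now gives $\|P-Q\|\le CT^{-10}$. The error of linearizing $\nabla q$ is therefore at most $CT^{-20}$ pointwise. It contributes at most $CT^3\sqrt h\,T^{-20}\le C\tau T^{-3}$ to $J_h^{1/2}$, which proves (10).

Within distance $C\ell$ of $x$ we have $\|\nabla q-g\|\le C\ell^{20K}=CT^{-20}$. With Cauchy–Schwarz, this gives (11) for both arcs.
*qed.*

Consecutive steps are joined by starting each at the endpoint $P(h)$ of its predecessor. The accepted arcs then form a path $x(t)$, and each step adds at most $C\tau$ to its defect.

**Lemma 4.3** *Let $\mu\ge1/T$. Consider at most $T$ consecutive steps, of total duration at most $1/\mu$, along which $H(x(t))\succeq-3\mu I$. Then at most $CT^{320/K}$ of them end by failing the accuracy test.*

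*Proof:* Let step $k$ start from the point $x_k$ at time $t_k$, with $t_1=0$. Let $z$ be the exact solution of (1) with $z(0)=x_1$.

Within distance $2T^{-2}$ of $x(t)$ we have $H\succeq-4\mu I$. So (P2) shows that $\|x-z\|\le CT\tau$ throughout. In the same way, $\|Q-z\|\le CT\tau$ on the first half of each step.

Apply Theorem 3.7 to $z$ with $\delta=T^{-40}$. This gives $N\le CT^{160/K}$ pieces. Call a step *interior* if it lies within one piece. At most $N$ steps are not interior.

Consider an interior step, and let $P_*$ be the arc of its piece. On any subinterval of length $T^{-20}$, both $z$ and $P_*$ are within $CT^{-40}$ of a tangent line to $z$. Markov's inequality gives $\|P_*'-z'\|\le CT^{-20}$, and hence

$$\|P_*'+g(P_*)\|\le CT^{-20}.$$

The bound $\|Q-P_*\|\le CT\tau$ extends from the first half of the step to all of it. Substituting these estimates in $\tilde J$,

$$\tilde J(P_*)\le\|P_*(0)-x_k\|^2+C\tau^2T^{-4}.$$

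Since $P$ solves a linear least squares problem, Pythagoras' theorem gives

$$\tilde J(P)+\|P(0)-P_*(0)\|^2\le\tilde J(P_*).$$

Put $\epsilon_k=e^{-4\mu t_k}\|x_k-z(t_k)\|/\tau$, so that $\epsilon_1=0$ and $\epsilon_k\le CT$. The last two displays, with (11) and (P2), show that

$$\epsilon_{k+1}^2\le\epsilon_k^2-e^{-8}\tilde J(P)/\tau^2+C/T$$

for an interior step. If the step fails the accuracy test, (10) gives $\tilde J(P)\ge\tau^2/2$. For every step, interior or not, we have $\epsilon_{k+1}\le\epsilon_k+C$.

Let $\epsilon=\max\epsilon_k$, and let $N'$ be the number of interior steps that fail the accuracy test. Summing the changes in $\epsilon_k^2$ shows that both $\epsilon^2$ and $N'$ are at most $CN(\epsilon+1)$. Hence $\epsilon\le CN$ and $N'\le CN^2$.
*qed.*

## 5 Avoiding Ridges and Saddle Points

Lemma 4.3 covers a time $1/\mu$ at once. This is not enough if the path lingers where the curvature is negative. We dislodge it with an occasional small random *kick*. Put

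$$\kappa=T^{-11},\qquad B=\lceil T^{321/K}\rceil,$$

and let $e_1,\dots,e_n$ be the coordinate vectors.

**Algorithm 5.1** *Following the path.*

```
set x := x_0,  t := 0
while t < T
      add to x a vector chosen uniformly from {0, κe_1, ..., κe_n}
      repeat B times, stopping early if t ≥ T
            obtain P and h from Algorithm 4.1
            set x := P(h),  t := t + h
      endrepeat
endwhile
```

The steps that follow one kick form a *block*. By Lemma 4.2, the path made by the first $T$ steps, kicks included, has defect at most

$$T(\kappa+C\tau)\le T^{-9}.\tag{12}$$

**Definition 5.2** *A block is* calm *if it ends before time $T$, and there are an arc $P_0$, a $C^1$ unit vector $v(t)$, a continuous function $\nu(t)$ and a constant $\mu\ge1/T$ such that, throughout the block,*

*(a) $\|x-P_0\|\le T^{-3}$;*

*(b) $H(x)\succeq-(\nu+T^{-2})I$ and $\|H(x)v+\nu v\|\le T^{-2}$;*

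*(c) $\mu\le\max(\nu,1/T)\le2\mu$ and $\int\|v'\|\,dt\le1/(10\sqrt n)$.*

We shall show that few blocks can fail to be calm, and yet that at every kick some choice leads to a block which is not calm.

**Lemma 5.3** *Among the blocks completed in the first $T$ steps, at most $CT^{13/K}\log T$ are not calm.*

*Proof:* By (12), Theorem 3.7 applies with $\delta=T^{-3}$. It gives $CT^{12/K}$ pieces, each with an arc $P_0$ satisfying (a).

On a piece $I$, the $j$-th derivative of $H(P_0(t))$ is $O(|I|^{-j})$, by Markov's inequality. Cut $I$ into $\lceil T^{1/K}\rceil$ equal parts. On each part, Taylor's theorem gives a symmetric matrix polynomial $\hat H(t)$ of degree $3K$ with

$$\|H(x(t))-\hat H(t)\|\le CT^{-3}.$$

Let $-\nu(t)$ be the least eigenvalue of $\hat H(t)$, and let $v(t)$ be a corresponding unit eigenvector, selected by a fixed semialgebraic rule. Then (b) holds.

After $C$ further cuts per part, $\nu$ and the coordinates of $v$ are $C^1$ and monotone. They are also bounded, so $C\log T$ more cuts per part secure (c). Every block that ends before time $T$ and meets no cut is now calm, and each cut meets at most two blocks.
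*qed.*

**Lemma 5.4** *A calm block of duration $D$ has $\mu D\ge T^{1/K}/C$, and $\mu\le\nu\le2\mu$ throughout.*

*Proof:* We have $H\succeq-3\mu I$ along the block and at the starting points of its steps. Each of its $B$ steps ends by failing one of the first three tests, and we count these in turn.

Cut the block into $\lceil\mu D\rceil$ windows of duration at most $1/\mu$. At most that many steps cross a window boundary. So by Lemma 4.3, at most $C(1+\mu D)T^{320/K}$ steps fail the accuracy test.

A step that fails the curvature test has $h\ge1/(6\mu)$. There are at most $6\mu D$ of these.

During a step that fails the range test, $P_0$ moves by at least $\ell/2$. This arc has diameter at most $C$, and hence length at most $C$. So there are at most $CT^{1/K}$ such steps.

Thus $B\le C(1+\mu D)T^{320/K}$, which gives the first claim. Since $D\le T$, it follows that $\mu>1/T$, and the second claim follows from (c).
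*qed.*

**Lemma 5.5** *From any given point and time, at least one of the $n+1$ kicks produces a block that is not calm.*

*Proof:* Suppose that all are calm, and measure time from the kick. Let $x(t)$ be a block of least duration $D$, with data $\nu,v,\mu$.

Some coordinate of $v(0)$ has modulus at least $1/\sqrt n$. So there is a second block $\hat x(t)$ whose difference $e=\hat x-x$ satisfies, immediately after the kicks,

$$\|e\|\le\sqrt2\,\kappa,\qquad|v\cdot e|\ge\kappa/(2\sqrt n).$$

Apart from its kick, each block has defect at most $CT\tau=C\kappa/T$. So, for as long as $\|e\|\le T^{-2}$,

$$de=-\bar He\,dt+\zeta,$$

where $\|\bar H-H(x)\|\le CT^{-2}$ and $\zeta$ has total variation at most $C\kappa/T$.

Put $\Lambda(t)=\int_0^t\nu\ge0$ and $\tilde e=\exp(-\Lambda)\,e$. By (b),

$$d\|\tilde e\|\le CT^{-2}\|\tilde e\|\,dt+|\zeta|,\qquad|d(v\cdot\tilde e)|\le\big(\|v'\|+CT^{-2}\big)\|\tilde e\|\,dt+|\zeta|.$$

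Since $D\le T$, the first inequality gives $\|\tilde e\|\le2\kappa$. The second, with (c), then gives $|v\cdot\tilde e|\ge\kappa/(4\sqrt n)$. Hence

$$\frac{\kappa}{4\sqrt n}\exp\Lambda(t)\le\|e(t)\|\le2\kappa\exp\Lambda(t).\tag{13}$$

By Lemma 5.4 there are times $t_1<t_2<D$ with $\Lambda(t_1)=8\log T$ and $\Lambda(t_2)=8.5\log T$. Also $t_2\le3t_1$, because $\mu\le\nu\le2\mu$. The upper bound in (13) keeps $\|e\|$ well below $T^{-2}$ until $t_2$, so (13) is valid that far.

On $[0,t_1]$ we have $\|e\|\le2T^{-3}$. By (a), applied to both blocks, $e$ is within $2T^{-3}$ of an arc on $[0,D]$. Extending the bound on this arc from $[0,t_1]$ to $[0,3t_1]$ gives $\|e(t_2)\|\le CT^{-3}$.

But (13) gives $\|e(t_2)\|\ge T^{-5/2}/(4\sqrt n)$. For large $T$ this is a contradiction.
*qed.*

We can now assemble the main result.

**Theorem 5.6** *Let $f$ be as in Section 2, let $K\ge400$, and let $T$ be large. From any starting point, and in exact arithmetic, Algorithm 5.1 stops after at most $T^{336/K}$ steps with probability at least $1-1/T$. In that event:*

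*(i) the computed path covers the time interval $[0,T]$ and has defect at most $T^{-9}$;*

*(ii) at the starting point $x$ of the step of longest duration,*

$$\|g(x)\|\le CT^{-1+336/K},\qquad\lambda(x)>-T^{-1+336/K}.$$

*Each step uses one Taylor polynomial of $f$ of degree $20K$, and at most $C\log T$ arithmetic operations.*

*Proof:* Put $M=\lceil2(n+1)T^{14/K}\rceil$. For large $T$ we have $MB\le T^{336/K}\le T$.

If the algorithm has not stopped after $M$ blocks, then by Lemma 5.3 fewer than $T^{14/K}$ of them are not calm. By Lemma 5.5, each block has conditional probability at least $1/(n+1)$ of not being calm. Count blocks after termination as not calm. The number of non-calm blocks among the first $M$ then dominates a binomial variable with mean at least $2T^{14/K}$. By Chernoff's bound, the probability of not stopping is at most $\exp(-T^{14/K}/4)\le1/T$.

Part (i) is (12).

The longest step has $h\ge T^{1-336/K}$, and $H(x)+I/h$ is positive definite. By Lemma 4.2 and equivalence of norms, $\|P'(0)\|\le C/h$ and $\|P'(0)+\nabla q(P(0))\|\le C\tau$. Since $\|P(0)-x\|\le C\tau$ and $\nabla q(x)=g(x)$, this proves (ii).

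Finally, each of the $O(\log T)$ passes of Algorithm 4.1 involves only polynomials and matrices of bounded size.
*qed.*

For a given $\eta>0$, any $K>\max(400,336/\eta)$ yields the $O(T^\eta)$ bound of the abstract. We can also compare the computed path with the exact one.

**Corollary 5.7** *In the event of Theorem 5.6, let $z$ be the solution of (1) with $z(0)=x_0$.*

*(i) If $\int_0^T\max(0,-\lambda(z(t)))\,dt\le6\log T$, then $\|x-z\|\le CT^{-3}$ on $[0,T]$.*

*(ii) If $z$ converges to a strict local minimizer $x_*$, however degenerate, then $\sup_{[0,T]}\|x-z\|\to0$ as $T\to\infty$.*

*Proof:* For (i), apply (P2) with $\mu(t)=\max(0,-\lambda(z(t)))+CT^{-2}$. This is valid while $\|x-z\|\le T^{-2}$, and gives $\|x-z\|\le CT^6\,T^{-9}$.

For (ii), take any small $\rho>0$. Let $b>0$ be the minimum of $f-f(x_*)$ on the shell $\rho\le\|y-x_*\|\le2\rho$. Fix a time $t_0$ from which onwards $\|z-x_*\|<\rho$ and $f(z)<f(x_*)+b/2$.

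By (P2), $x\to z$ uniformly on $[0,t_0]$. For large $T$, (P1) prevents $x$ from entering the shell after $t_0$, and its jumps are too short to cross the shell. So $\|x-z\|\le2\rho$ from then on.
*qed.*

## 6 Further Developments

The exponent $4/K$ in Theorem 3.7 has the right order in $K$. Even the solution $e^{-t}$ of $x'=-x$ needs of order $\delta^{-1/(K+1)}$ arcs on $[0,1]$.

The gradient structure is essential. A uniform rotation is a smooth bounded flow, yet it needs of order $T/K$ arcs, because a polynomial of degree $K$ changes sign at most $K$ times. So the theorem gives a precise sense in which following a steepest descent path is easier than solving a general differential equation.

The search is told nothing about the valleys, ridges or singular sets of $f$. These appear only in the proof. It needs no eigenvectors, and it uses the spectrum of $H$ only through a test of positive definiteness.

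Three questions remain open. The first is whether Lemma 3.6 can be made effective. Enough control over its dependence on $K$ and $d$ might give polylogarithmic bounds for analytic $f$, by letting $K$ grow with $T$. The second is how the constants must depend on $n$. The third is whether standard adaptive implicit Runge–Kutta methods admit an analogue of Lemma 4.3, and hence a comparable bound on their number of steps.
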